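# A Short Convergence Proof for Corrected Adaptive Momentum-Based Federated Methods in Distributed Composition Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated composition optimization, several clients minimize an average of nested expectations while communicating rarely. Huang (2022) proposed the AdaMFCGD algorithm for this problem, with a theorem that gives $\tilde O(\epsilon^{-3})$ samples and $\tilde O(\epsilon^{-2})$ communication rounds. That theorem is false as printed. One-dimensional counterexamples show two independent defects, one in the model update and one in the permitted step sizes. We correct the model update, add one inequality on the step size, and prove the stated bound with a smaller constant and no heterogeneity assumption. The proof consists of three short lemmas and a descent step. It measures whole trajectories in one weighted norm and needs no joint potential function. The resulting complexities are $O(\epsilon^{-3})$ and $O(\epsilon^{-2})$, without logarithms.

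## 1 Introduction

Nested expectations arise in meta learning and in distributionally robust learning. When the data are held by $M$ clients, the problem is

$$\min_{x\in\mathbb R^d}F(x)=\frac1M\sum_{m=1}^M F^m(x),\qquad F^m=f^m\circ g^m. \tag{1}$$

Here $g^m(x)=\mathbb E[g^m(x;\zeta^m)]\in\mathbb R^p$ and $f^m(y)=\mathbb E[f^m(y;\xi^m)]\in\mathbb R$, and the distributions may differ between clients. The goal is an $\epsilon$-stationary point, meaning $\mathbb E\|\nabla F(x)\|\le\epsilon$.

Theorem 1 of Huang (2022) bounds the average gradient norm along AdaMFCGD. Its proof uses ten lemmas, a four-term potential function, and coupled recursions for the disagreement between the clients' estimators. This suggests a question:

> **Does the convergence bound of AdaMFCGD have a short proof?**

The literal statement has no proof, because it is false. After two corrections, the whole bound has a short one.

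**Table 1.** The printed theorem and its corrected form.

| Result | Model update | Heterogeneity bound | Samples per client | Rounds | Status |
|---|---|---|---|---|---|
| Huang (2022), Theorem 1 | (4) | assumed | $\tilde O(\epsilon^{-3})$ | $\tilde O(\epsilon^{-2})$ | false (Proposition 1) |
| Theorem 1 below | (5) | not needed | $O(\epsilon^{-3})$ | $O(\epsilon^{-2})$ | proved |

This paper makes three contributions.

1. We correct the model update. The estimators, sample sizes, adaptive matrices and recursion for the mean iterate are unchanged. With one client, or with communication at every step, the algorithm is exactly AdaMFCGD.
2. We give a short proof of Huang's inequality for the corrected algorithm. It covers every parameter choice of the printed theorem that also satisfies one step-size condition, (C3) below.
3. We show that neither correction suffices without the other. We also show that averaging the gradient estimators, as the original proof tacitly assumes, does not rescue the theorem.

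## 2 Related Works

This section locates the ideas we use. We know of no other proof of Huang's theorem or of a corrected form of it.

### 2.1 Composition Optimization

Wang et al. (2017) introduced stochastic compositional gradient descent, which tracks the inner function. The estimators used here are of STORM type (Cutkosky and Orabona, 2019; Tran-Dinh et al., 2022). Yuan and Hu (2020) and Jiang et al. (2022) applied such estimators to compositions. The first half of our Lemma 1 is the standard STORM calculation.

### 2.2 Federated Optimization

It is well known that local gradient steps are biased on heterogeneous data (Pathak and Wainwright, 2020; Charles and Konečný, 2021). Our first counterexample exhibits this bias under Huang's hypotheses. Our gradient correction is that of SCAFFOLD (Karimireddy et al., 2020) and FedLin (Mitra et al., 2021). Moving clients gradually toward a common point recalls elastic averaging (Zhang et al., 2015). Bounding trajectory norms in a closed loop is the small-gain method, used for gradient tracking by Nedić et al. (2017).

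The exponents $3$ and $2$ are not new. They appear for single-level problems (Khanduri et al., 2021; Cheng et al., 2024), for compositions whose inner functions are averaged over the clients (Tarzanagh et al., 2023), and for compositional minimax problems (Zhang et al., 2026). Cheng et al. also dispense with bounded heterogeneity. For the model with an averaged inner function, Khanduri et al. (2023) showed that plain federated averaging fails. These papers analyze other algorithms, and we use none of their theorems.

### 2.3 Adaptive Optimization Methods

The general matrix $A_t\succeq\rho I$, and the Cauchy–Schwarz step that removes it from the final bound, follow SUPER-ADAM (Huang et al., 2021) and Huang (2022). Chen et al. (2020) earlier shared one adaptive matrix among all clients.

## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm. For $A_t$, the spectral norm may be used instead. A bar denotes the mean over clients, as in $\bar x_t=\frac1M\sum_m x_t^m$. The map $\Pi_C$ is the projection onto the centered ball of radius $C$.

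For an integer period $q\ge1$, let $r(t)=\max\{1,q\lfloor t/q\rfloor\}$ be the latest communication time. A *round* is a maximal set of times in $\{1,\dots,T\}$ with the same $r(t)$. It has at most $q$ elements.

### 3.2 A Norm on Trajectories

Fix weights $\eta_t>0$. For a family $z=(z_t^m)$ of random vectors or matrices, define its norm and velocity by

$$\|z\|_\eta^2=\sum_{t=1}^T\frac{\eta_t}{M}\sum_{m=1}^M\mathbb E\|z_t^m\|^2,\qquad \dot z_t^m=\frac{z_{t+1}^m-z_t^m}{\eta_t}. \tag{2}$$

This is an $L^2$ norm. It satisfies the triangle inequality and $\|\bar z\|_\eta^2+\|z-\bar z\|_\eta^2=\|z\|_\eta^2$.

## 4 Federated Compositional Gradient Descent Algorithms

This section recalls AdaMFCGD and gives the corrected update. Let $\eta_t=k(n+t)^{-1/3}$. Each client estimates its inner value, inner Jacobian and outer gradient by

$$\begin{aligned}
h_{t+1}^m&=g^m(x_{t+1}^m;\zeta_{t+1}^m)+(1-c_1\eta_t^2)\big(h_t^m-g^m(x_t^m;\zeta_{t+1}^m)\big),\\
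u_{t+1}^m&=\Pi_{C_g}\big[\nabla g^m(x_{t+1}^m;\zeta_{t+1}^m)+(1-c_2\eta_t^2)\big(u_t^m-\nabla g^m(x_t^m;\zeta_{t+1}^m)\big)\big],\\
v_{t+1}^m&=\Pi_{C_f}\big[\nabla f^m(h_{t+1}^m;\xi_{t+1}^m)+(1-c_3\eta_t^2)\big(v_t^m-\nabla f^m(h_t^m;\xi_{t+1}^m)\big)\big].
\end{aligned}\tag{3}$$

Its gradient estimate is $w_t^m=(u_t^m)^\top v_t^m$. The original model update is

$$x_{t+1}^m=\begin{cases}\bar x_t-\gamma\eta_tA_t^{-1}\bar w_t,& q\mid t,\\ x_t^m-\gamma\eta_tA_t^{-1}w_t^m,&\text{otherwise.}\end{cases}\tag{4}$$

We replace it by

$$x_{t+1}^m=x_t^m-\gamma\eta_tA_t^{-1}\big(w_t^m-w_r^m+\bar w_r\big)-\frac1q\big(x_r^m-\bar x_r\big),\qquad r=r(t). \tag{5}$$

Update (4) applies the corrections $\bar w_r-w_r^m$ and $\bar x_r-x_r^m$ once, at the communication time. Update (5) keeps the first for the whole round and divides the second into $q$ equal parts. We divide it because the variance added in (3) is controlled by the squared step length, and $q$ equal parts have only $1/q$ of the total squared length of one jump.

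**Algorithm 1 (corrected AdaMFCGD).**

1. Set $x_1^m=x_1$. Each client draws $q$ samples of $\zeta^m$ and $q$ samples of $\xi^m$. It sets $h_1^m,u_1^m,v_1^m$ to the sample means of $g^m(x_1;\cdot)$, $\nabla g^m(x_1;\cdot)$ and $\nabla f^m(h_1^m;\cdot)$.
2. For $t=1,\dots,T$:
   - If $t=r(t)$, the server collects $x_t^m,w_t^m$, generates $A_t$, and broadcasts $\bar x_t,\bar w_t,A_t$. Otherwise $A_t=A_{t-1}$.
   - Each client applies (5), draws $\zeta_{t+1}^m$ and $\xi_{t+1}^m$, and applies (3).
3. Return $\bar x_t$ for a uniformly random $t\in\{1,\dots,T\}$.

All samples are independent. The correction costs one exchange at $t=1$ and one more broadcast vector per round. A typical matrix is the Adam-type $A_t=\operatorname{diag}(\sqrt{a_t}+\rho)$, where $a_t$ is a moving average of the coordinatewise squares of $\bar w_t$. The choice $A_t=I$ gives the non-adaptive method MFCGD.

Under both (4) and (5),

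$$\bar x_{t+1}=\bar x_t-\gamma\eta_tA_t^{-1}\bar w_t. \tag{6}$$

## 5 Convergence Analysis

This section states the results, and the Appendix proves them. We use the first five assumptions of Huang (2022), with positive constants.

**Assumption 1.** Every $\nabla f^m(\cdot;\xi)$ is $L_f$-Lipschitz and every $\nabla g^m(\cdot;\zeta)$ is $L_g$-Lipschitz.

**Assumption 2.** Everywhere, $\|\nabla f^m(y;\xi)\|\le C_f$ and $\|\nabla g^m(x;\zeta)\|\le C_g$.

**Assumption 3.** The samples of $g^m$, $\nabla g^m$ and $\nabla f^m$ are unbiased, with variance at most $\sigma^2$.

**Assumption 4.** The gap $\Delta=F(x_1)-\inf F$ is finite.

**Assumption 5.** The matrix $A_t$ is symmetric, is computed from the past, and satisfies $A_t\succeq\rho I$.

Put

$$C_{fg}=\max(C_f,C_g),\qquad L_{fg}^2=L_f^2C_g^2+L_g^2,\qquad K=L_{fg}C_{fg}.$$

Throughout this section Assumptions 1–5 hold, $k,\gamma>0$, and

$$n\ge\max\big\{2q,\ k^3,\ (c_1k)^3,\ (c_2k)^3,\ (c_3k)^3,\ (24k\gamma qK/\rho)^3\big\}, \tag{C1}$$

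$$c_1\ge\frac2{3k^3}+20C_g^2L_f^2,\qquad c_2\ge\frac2{3k^3}+5C_f^2,\qquad c_3\ge\frac2{3k^3}+5C_g^2, \tag{C2}$$

$$\gamma\le\frac{\rho\sqrt{\min(c_1,c_2,c_3)}}{48K}. \tag{C3}$$

Conditions (C1) and (C2) follow from Huang's hypotheses (Section 6.1). Only (C3) is added. Define

$$\hat c^2=c_1^2L_f^2+c_2^2+c_3^2,\quad \Lambda=\max\{1,\ln(1+T/n)\},\quad \sigma_0^2=\frac{\sigma^2}{q\eta_0},\quad \sigma_1^2=k^3\Lambda\sigma^2.$$

The proof controls everything through one number, the clients' speed plus a noise term:

$$W=\|\dot x\|_\eta+\mu,\qquad \mu=\hat c\,\sigma_1/L_{fg}.$$

**Lemma 1.** Let $(z,y,\phi,\ell,c)$ be any of

$$(h,x,g,C_g,c_1),\qquad (u,x,\nabla g,L_g,c_2),\qquad (v,h,\nabla f,L_f,c_3).$$

Put $e_t^m=z_t^m-\phi^m(y_t^m)$ and $R_z=\ell\|\dot y\|_\eta+c\sigma_1$. Then

$$\|e\|_\eta\le\sqrt{2/c}\,(\sigma_0+R_z),\qquad \|\dot z\|_\eta\le2.6R_z.$$

**Lemma 2.** Put $E_t^m=w_t^m-\nabla F^m(x_t^m)$. Then

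$$\|\dot w\|_\eta\le8KW,\qquad \|E\|_\eta\le2\sigma_0+\frac{\sqrt2\,\rho}{12\gamma}W.$$

**Lemma 3.** Put $D_t^m=x_t^m-\bar x_t$. Then

$$\|\dot D\|_\eta\le\frac34W,\qquad \|D\|_\eta\le\frac{\rho}{32\gamma}W.$$

Because $3/4<1$, Lemma 3 bounds $W$ in terms of the speed of the mean iterate. The descent inequality then absorbs that speed.

### 5.1 Convergence Properties of the Corrected AdaMFCGD Algorithm

**Theorem 1.** Under Assumptions 1–5 and (C1)–(C3), Algorithm 1 satisfies, for every $T\ge1$,

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\bar x_t)\|\le\Big(\frac{\sqrt{2G_0}\,n^{1/6}}{T^{1/2}}+\frac{\sqrt{2G_0}}{T^{1/3}}\Big)\sqrt{\frac1T\sum_{t=1}^T\mathbb E\|A_t\|^2}, \tag{7}$$

where

$$G_0=\frac{\Delta}{k\rho\gamma}+\frac{12n^{1/3}\sigma^2}{qk^2\rho^2}+\frac{k^2\hat c^2\sigma^2\Lambda}{\gamma^2L_{fg}^2}.$$

**Remark 1.** Huang's conclusion is (7) with the constant $G$ of (8) in place of $G_0$. Since $G_0\le G$ term by term, Theorem 1 implies that inequality for Algorithm 1. When $M=1$ or $q=1$, updates (4) and (5) coincide, so the theorem also covers the original algorithm in these cases.

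**Remark 2.** Fix $k,c_1,c_2,c_3,\gamma$ satisfying (C2) and (C3). Take $q=\lceil T^{1/3}\rceil$ and the least $n$ allowed by (C1). Then $n=\Theta(T)$, so $\Lambda$ and $G_0$ are $O(1)$. Since $\|\bar w_t\|\le C_fC_g$, the Adam-type matrix has spectral norm at most $C_fC_g+\rho$. Hence (7) is $O(T^{-1/3})$. An $\epsilon$-stationary point therefore costs $2q+2T=O(\epsilon^{-3})$ samples per client and $O(T/q)=O(\epsilon^{-2})$ rounds.

### 5.2 Convergence Properties of the Corrected MFCGD Algorithm

Setting $A_t=I$ and $\rho=1$ in Theorem 1 gives the corrected form of Huang's second theorem.

**Theorem 2.** Under Assumptions 1–4 and (C1)–(C3) with $\rho=1$, Algorithm 1 with $A_t=I$ satisfies

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\bar x_t)\|\le\frac{\sqrt{2G_0}\,n^{1/6}}{T^{1/2}}+\frac{\sqrt{2G_0}}{T^{1/3}}.$$

## 6 Counterexamples

This section explains why the statement had to change. The proof of Theorem 1 does not depend on it.

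### 6.1 The Printed Statement

Besides Assumptions 1–5, Huang assumes that everywhere, for all clients $m,j$,

$$\|\nabla f^m-\nabla f^j\|\le\delta_f,\qquad \|\nabla g^m-\nabla g^j\|\le\delta_g,\qquad \|g^m-g^j\|\le\delta_g.$$

Write $L^2=2C_f^2L_g^2+2C_g^4L_f^2$, $H=C_g^2+L_g^2+2L_f^2C_g^2$, and

$$J=\frac{c_2^2C_g^2L_f^2}{864(q\gamma K)^3},\qquad \Theta=\frac{\rho^2(5C_f^2L_g^2+J)}{576K^2}+\frac{\gamma\rho H}{6qK}.$$

The printed parameter conditions are (C1) with $2$ in place of $2q$, (C2) with a number $B$ in place of $20C_g^2L_f^2$, and

$$c_1^2+c_2^2\le\frac{q^2}9\Big(\frac{24\gamma K}{\rho}\Big)^4,\qquad \frac{\rho(c_1^2+c_3^2)^{1/4}}{12\sqrt{5q}\,K}\le\gamma\le\min\Big\{\frac{3\rho qK}{4H},\frac{\rho n^{1/3}}{2Lk}\Big\},$$

$$B\ge20C_g^2L_f^2+4J+\frac{\Theta\rho^2(c_1^2+c_3^2)}{30q^2\gamma^4K^2C_g^2},\qquad \Theta+\frac{BC_g^2\rho^2}{576K^2}\le\frac{5\rho^2}{48}.$$

The printed conclusion is that update (4) satisfies (7) with $G_0$ replaced by

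$$G=\frac{4\Delta}{k\rho\gamma}+\frac{12n^{1/3}\sigma^2}{qk^2\rho^2}+k^2\Big(\frac{\hat\delta^2}{\gamma^2L_{fg}^2}+\frac{4(c_1^2+c_2^2+c_3^2)\sigma^2}{3\rho\gamma qK}\Big)\ln(n+T), \tag{8}$$

where $\hat\delta^2=(\hat c^2+c_1^2L_f^2)\sigma^2+4c_3^2(\delta_f^2+L_f^2\delta_g^2)+3c_2^2\delta_g^2$.

These conditions imply (C2), since $B\ge20C_g^2L_f^2$. They also imply (C1), because the upper bound on $c_1$ gives

$$n=n^{1/3}n^{2/3}\ge k\,(24k\gamma qK/\rho)^2\ge3k^3c_1q\ge2q.$$

Finally, $\hat c^2\sigma^2\le\hat\delta^2$ and $\Lambda\le\ln(n+T)$, so $G_0\le G$.

### 6.2 Failure of the Printed Statement

**Proposition 1.** For every sufficiently large $q$, the printed conclusion fails in each of the following settings, on an instance with $d=p=1$ that satisfies all the printed hypotheses.

- **(a)** The algorithm is the original one, $M=2$, $T=q^3$, and (C3) also holds.
- **(b)** The setting is that of (a), but $u_{t+1}^m$ and $v_{t+1}^m$ are replaced by their client means whenever $q\mid t$.
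- **(c)** There is one client, so that (4) and (5) coincide, and (C3) is not imposed.

In (a) and (b), the average gradient norm stays above a positive constant as $q\to\infty$.

**Remark 3.** Three steps in Huang's appendix fail.

- The last lemma uses $u_t^m=\bar u_t$ and $v_t^m=\bar v_t$ after each synchronization, but the algorithm never averages these estimators.
- The same lemma uses $x_{t+1}^m-x_t^m=-\gamma\eta_tA_t^{-1}w_t^m$ for all $t$, which omits the synchronization jump.
- The proof of the theorem divides the error recursions by $\eta_t$ but leaves their movement and noise terms undivided.

Update (5) addresses the first two, and (C3) addresses the third. We do not claim that (5) is the only possible repair or that the constant in (C3) is sharp.

## 7 Conclusions

The convergence theorem of AdaMFCGD needs a corrected model update and a restricted step size. With these changes, its bound follows from one estimate shared by all three estimators, a product rule, a drift estimate and a descent step. The heterogeneity assumption and the logarithmic factors in the complexities are unnecessary.

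## A Appendix

We begin with facts about the step sizes. For $c\in\{c_1,c_2,c_3\}$, conditions (C1) and (C2) give

$$\eta_t\le\eta_0\le1,\qquad c\eta_0\le1,\qquad ck^3\ge\frac23,\qquad q\eta_0\le\frac{\rho}{24\gamma K},\qquad \eta_t\le2^{1/3}\eta_{t+2q}. \tag{9}$$

Comparison with an integral gives $\sum_{t=1}^T\eta_t^3\le k^3\Lambda$. Also $\eta_t^{-3}-\eta_{t-1}^{-3}=k^{-3}$, and $a^3-b^3\ge3ab(a-b)$ for $a\ge b$. Hence

$$\frac1{\eta_t}-\frac1{\eta_{t-1}}\le\frac{\eta_t\eta_{t-1}}{3k^3}\le\frac c2\eta_t. \tag{10}$$

We always have $\|u_t^m\|\le C_g$ and $\|v_t^m\|\le C_f$. So each $x_t^m$ is bounded, and all the norms below are finite.

### A.1 Proof of Lemma 1

Omit the client index. Let $\omega$ be the fresh sample in the update of $z_{t+1}$. It is independent of $(z_t,y_t,y_{t+1})$. For $z=v$, this holds because $h_{t+1}$ does not use $\xi_{t+1}$. Define

$$b_t=\frac{\phi(y_{t+1};\omega)-\phi(y_t;\omega)}{\eta_t}+c\eta_t\big(\phi(y_t;\omega)-\phi(y_t)\big).$$

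The map $\phi(\cdot;\omega)$ is $\ell$-Lipschitz and $\sigma^2\sum_t\eta_t^3\le\sigma_1^2$. Therefore $\|b\|_\eta\le R_z$.

Let $\tilde z$ be the value of $z_{t+1}$ before any projection. By (3),

$$\tilde z-\phi(y_{t+1})=(1-c\eta_t^2)e_t+\eta_t(b_t-\mathbb E_\omega b_t),\qquad \tilde z-z_t=\eta_t(b_t-c\eta_te_t). \tag{11}$$

Projection increases neither distance, since $\phi(y_{t+1})$ and $z_t$ lie in the ball.

Let $\varepsilon_t$ and $\beta_t$ be the client means of $\mathbb E\|e_t\|^2$ and $\mathbb E\|b_t\|^2$. The two terms in the first identity of (11) are orthogonal in $L^2$. Together with the initial batch, this gives

$$\varepsilon_{t+1}\le(1-c\eta_t^2)\varepsilon_t+\eta_t^2\beta_t,\qquad \varepsilon_1\le\sigma^2/q. \tag{12}$$

Divide by $\eta_t$ and apply (10):

$$\frac c2\eta_t\varepsilon_t\le\frac{\varepsilon_t}{\eta_{t-1}}-\frac{\varepsilon_{t+1}}{\eta_t}+\eta_t\beta_t.$$

Summing gives $\frac c2\|e\|_\eta^2\le\sigma_0^2+R_z^2$, which proves the first claim.

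Summing (12) without dividing gives $\sum_tc\eta_t^2\varepsilon_t\le\sigma^2+R_z^2$. Moreover, $R_z^2\ge c^2k^3\sigma^2\ge\frac23c\sigma^2$. So by (9),

$$\sum_tc^2\eta_t^3\varepsilon_t\le c\eta_0(\sigma^2+R_z^2)\le c\sigma^2+R_z^2\le\frac52R_z^2.$$

The second identity of (11) now gives $\|\dot z\|_\eta\le(1+\sqrt{5/2})R_z\le2.6R_z$. ∎

### A.2 Proof of Lemma 2

The vector

$$(L_fR_h,\ R_u,\ c_3\sigma_1)=\|\dot x\|_\eta\,(L_fC_g,\ L_g,\ 0)+\sigma_1\,(L_fc_1,\ c_2,\ c_3)$$

has length at most $L_{fg}W$. Lemma 1 for $h$ gives $R_v\le2.6L_fR_h+c_3\sigma_1$. Since $2.6^2+1+1<9$, Cauchy–Schwarz yields

$$L_fR_h\le L_{fg}W,\qquad R_u+R_v\le3L_{fg}W. \tag{13}$$

For each client, $\dot w_t=\dot u_t^\top v_{t+1}+u_t^\top\dot v_t$. Hence $\|\dot w\|_\eta\le2.6\,C_{fg}(R_u+R_v)\le8KW$.

Changing one factor at a time gives, again for each client,

$$\|E_t\|\le C_f\|u_t-\nabla g(x_t)\|+C_g\|v_t-\nabla f(h_t)\|+C_gL_f\|h_t-g(x_t)\|.$$

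Apply Lemma 1 to the three terms. Use (C2) for the coefficient of $\sigma_0$, and (13) and (C3) for the rest:

$$\|E\|_\eta\le\Big(2\sqrt{\tfrac25}+\sqrt{\tfrac1{10}}\Big)\sigma_0+\frac{\sqrt2\,C_{fg}(R_u+R_v+L_fR_h)}{\sqrt{\min(c_1,c_2,c_3)}}\le2\sigma_0+\frac{\sqrt2\,\rho}{12\gamma}W.\qquad∎$$

### A.3 Proof of Lemma 3

Let $I(t)$ be the round containing $t$. Its weights sum to at most $q\eta_0$. Cauchy–Schwarz on each round therefore shows that, for any families $y,z$,

$$\|y_t^m\|\le\sum_{l\in I(t)}\eta_l\|z_l^m\|\ \text{ for all }t,m\quad\Longrightarrow\quad\|y\|_\eta\le q\eta_0\|z\|_\eta. \tag{14}$$

Subtracting (6) from (5) gives $\dot D=-P-Q$, where $r=r(t)$ and

$$P_t^m=\gamma A_t^{-1}\big[(w_t^m-w_r^m)-(\bar w_t-\bar w_r)\big],\qquad Q_t^m=\frac{D_r^m}{q\eta_t}.$$

We have $w_t^m-w_r^m=\sum_{l=r}^{t-1}\eta_l\dot w_l^m$, and subtracting the client mean does not increase the norm. So (14), (9) and Lemma 2 give

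$$\|P\|_\eta\le\frac{\gamma q\eta_0}{\rho}\|\dot w\|_\eta\le\frac W3.$$

Consider a round $I$ that starts at $r$, and let $r'$ be the next communication time. For $r\le t\le r'$,

$$D_t^m=\Big(1-\frac{t-r}q\Big)D_r^m-\sum_{l=r}^{t-1}\eta_lP_l^m. \tag{15}$$

At $t=r'$ the first term vanishes: either $r'-r=q$, or $r=1$ and $D_1^m=0$. Thus, if a round $I'$ follows $I$,

$$\sum_{t\in I'}\eta_t\|Q_t^m\|^2\le\frac{\|D_{r'}^m\|^2}{q\,\eta_{r+2q}}\le\frac{\eta_r}{\eta_{r+2q}}\sum_{l\in I}\eta_l\|P_l^m\|^2.$$

On the first round $Q=0$. Summing over rounds and using (9) gives $\|Q\|_\eta\le2^{1/6}\|P\|_\eta\le\frac54\|P\|_\eta$. Hence

$$\|\dot D\|_\eta\le\|P\|_\eta+\|Q\|_\eta\le\tfrac34W.$$

Finally, (15) gives $\|D_t^m\|\le q\eta_0\|Q_t^m\|+\sum_{l\in I(t)}\eta_l\|P_l^m\|$. By (14) and (9), $\|D\|_\eta\le\frac34q\eta_0W\le\frac{\rho}{32\gamma}W$. ∎

### A.4 Proof of Theorem 1

Let $U=\|\dot{\bar x}\|_\eta$ and $\nabla_t=\nabla F(\bar x_t)$. Since $x=\bar x+D$, Lemma 3 gives $W\le U+\frac34W+\mu$. Thus $W\le4(U+\mu)$.

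By the chain rule, each $\nabla F^m$ is Lipschitz with constant $C_fL_g+C_g^2L_f\le\sqrt2K$. Lemmas 2 and 3, with $\frac{\sqrt2}{12}+\frac{\sqrt2}{32}\le\frac16$, give

$$\|\bar w-\nabla\|_\eta\le\|E\|_\eta+\sqrt2K\|D\|_\eta\le2\sigma_0+\frac{\rho W}{6\gamma}\le2\sigma_0+\frac{2\rho}{3\gamma}(U+\mu).$$

Apply Cauchy–Schwarz with weights $24,\frac34,2$. Since $\frac4{24}+\frac{4/9}{3/4}+\frac{4/9}2=\frac{53}{54}<1$, we obtain

$$\frac{\|\bar w-\nabla\|_\eta^2}{\rho^2}\le\frac{24\sigma_0^2}{\rho^2}+\frac{3U^2}{4\gamma^2}+\frac{2\mu^2}{\gamma^2}. \tag{16}$$

For the descent step, (9) gives $\sqrt2K\eta_t\le\rho/(4\gamma)$. Smoothness and (6) then yield

$$F(\bar x_{t+1})\le F(\bar x_t)-\gamma\eta_t\langle\nabla_t,A_t^{-1}\bar w_t\rangle+\frac{\rho\eta_t}{8\gamma}\|\dot{\bar x}_t\|^2.$$

Polarize in the inner product defined by $A_t^{-1}$, and use $\rho A_t^{-2}\preceq A_t^{-1}\preceq\rho^{-1}I$:

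$$2\langle\nabla_t,A_t^{-1}\bar w_t\rangle\ge\rho\|A_t^{-1}\nabla_t\|^2+\frac\rho{\gamma^2}\|\dot{\bar x}_t\|^2-\frac1\rho\|\bar w_t-\nabla_t\|^2.$$

Combine the last two inequalities, take expectations, sum over $t$, and multiply by $2/(\rho\gamma)$. By (16), the terms in $U$ cancel:

$$\|A^{-1}\nabla\|_\eta^2\le\frac{2\Delta}{\rho\gamma}-\frac{3U^2}{4\gamma^2}+\frac{\|\bar w-\nabla\|_\eta^2}{\rho^2}\le\frac{2\Delta}{\rho\gamma}+\frac{24\sigma_0^2}{\rho^2}+\frac{2\mu^2}{\gamma^2}=2kG_0.$$

Since $\eta_t\ge k(n+T)^{-1/3}$ for $t\le T$, it follows that

$$\frac1T\sum_{t=1}^T\mathbb E\|A_t^{-1}\nabla_t\|^2\le\frac{2G_0(n+T)^{1/3}}T.$$

Now $\|\nabla_t\|\le\|A_t\|\,\|A_t^{-1}\nabla_t\|$. Cauchy–Schwarz and $(n+T)^{1/6}\le n^{1/6}+T^{1/6}$ give (7). ∎

### A.5 Proof of Proposition 1

**Parameters.** All three examples use $A_t=1$ and

$$k=\rho=C_g=L_g=1,\quad C_f=L_f=2,\quad \delta_f=\delta_g=3,\quad B=81,\quad c_1=c_2=c_3=82,\quad n=(108\gamma q)^3.$$

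We take $\gamma=1/27$ in (a) and (b), and $\gamma=q/10$ in (c).

Then $K=2\sqrt5$, $H=10$, $L=4$ and $24K<108$. The printed conditions on $n$, $c_i$ and $\gamma$ follow by substitution for large $q$. The lower bound required of $B$ is $80+o(1)$. The left side of the last printed condition is at most $\frac{101}{11520}+\frac1{6K}+o(1)<\frac5{48}$. So all the printed conditions hold. For $\gamma=1/27$, (C3) also holds, since $48\gamma K<8<\sqrt{82}$.

Put $s_t=\gamma\eta_t$ and $s=s_0=1/(108q)$. In each example $T\le n$, so $s/2\le s_t\le s$ for $t\le T$. Let $\psi$ be the Huber function, given by $\psi(0)=0$ and $\psi'(y)=\max\{-1,\min\{y,1\}\}$.

In (a) and (b), the oracles are exact and we take $\sigma=1$, $x_1=0$ and $T=q^3$. Then $G=O(\ln q)$, so the printed bound is $O(\sqrt{\ln q}/q)$.

**(a)** Let $g^1(x)=g^2(x)=x$, $f^1(y)=-y$ and $f^2(y)=y+\psi(y)$. Then $F=\psi/2$, and by induction the estimators (3) are exact.

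Let $D_t=(x_t^1-x_t^2)/2$, where the superscripts are client indices. It vanishes at $t=1$ and after each synchronization. A local step increases it by $s_t(1+\psi'(x_t^2)/2)\in[s/4,3s/2]$. Therefore

$$\frac s4\big((t-1)\bmod q\big)\le D_t\le1.$$

If $\bar x_t\in[0,1]$, then $x_t^2=\bar x_t-D_t\in[-1,1]$, and (6) reads

$$\bar x_{t+1}=(1-s_t/2)\,\bar x_t+(s_t/2)\,D_t.$$

By induction, $\bar x_t\in[0,1]$ throughout. Summing this recursion gives

$$s\sum_t\bar x_t\ge\sum_ts_t\bar x_t=\sum_ts_tD_t-2\bar x_{T+1}\ge\frac{s^2T(q-1)}{16}-2.$$

Hence

$$\frac1T\sum_t|F'(\bar x_t)|\ge\frac{s(q-1)}{32}-\frac1{sT}\longrightarrow\frac1{3456},$$

while the printed bound tends to zero.

The same argument, with $s_t=\gamma\eta_t/A_t$, works whenever $1\le A_t\le3/2$. This includes the Adam-type rule, because $|\bar w_t|\le1/2$.

**(b)** Let $g^1=\sin$, $g^2=-\sin$, $f^1(y)=y$ and $f^2(y)=-y$. Then $F=\sin$. By symmetry, the clients have equal iterates and opposite values of $u$ and $v$. Each averaging therefore resets $u$ and $v$ to zero.

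The momentum weights are at most $82\eta_0^2=82/(16q^2)$. So for $t>q$ we have $|v_t^m|\le6/q$, and hence $|x_{t+1}^m-x_t^m|\le6s/q$. By (3), $|u_t^m|$ then grows by at most $6s/q+82/(16q^2)\le6/q^2$ per step. Thus $|u_t^m|\le6/q$ for $t>q$.

The total distance travelled is at most $qs+36sT/q^2=37/108$. Hence $F'(\bar x_t)=\cos\bar x_t\ge1/2$ for all $t\le T$.

**(c)** Take $T=q^4$, $\sigma=s/4$, $x_1=1$ and $g(x)=x$. With $\xi$ a uniform random sign, let

$$f(y;\xi)=\psi(y)+\xi\int_0^y\max\{0,\sigma-|a-1|\}\,da.$$

Then $F=\psi$ and the assumptions hold. The gradient noise equals $\sigma\xi$ at $y=1$. On $S=[-2\sigma,1-\sigma]$ it vanishes, and $F'(y)=y$.

We have $h_t=x_t$ and $u_t=1$. Put $e_t=v_t-F'(x_t)$. Since $|e_1|\le\sigma$, the point $x_2=1-s_1(1+e_1)$ lies in $S$. By induction, for $t\ge2$,

$$e_t=(e_1-\sigma\xi_2)\prod_{l=1}^{t-1}(1-82\eta_l^2),\qquad x_{t+1}=(1-s_t)x_t-s_te_t\in S.$$

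Indeed, $|e_t|\le2\sigma$, so $-e_t\in S$ and the projection is inactive.

The product is at least $1-82T\eta_0^2\ge1/4$, and $\mathbb E|e_1-\sigma\xi_2|=\sigma$. Thus the errors $e_2,\dots,e_T$ share a sign and satisfy $\mathbb E|e_t|\ge\sigma/4$. From $\sum_{t=2}^Ts_t(x_t+e_t)=x_2-x_{T+1}$ we obtain

$$\frac1T\sum_t\mathbb E|F'(x_t)|\ge\frac{(T-1)\sigma}{8T}-\frac2{sT}=\Omega(1/q).$$

On the other hand, $\gamma=q/10$, $n^{1/3}=10.8q^2$ and $\sigma=O(1/q)$ give $G=O(1/q)$. The printed bound is therefore $O(q^{-3/2})$, which is smaller for large $q$. ∎
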